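# Identification of Finite-Memory Switching Systems Using Statistical Queries: An Exact Condition on the Switching Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the sub-systems of a switching dynamical system can be learned efficiently from labeled data. Can they still be learned when the labels are hidden? We answer this question for trainers that use statistical queries and for finite-memory systems with i.i.d. inputs. The switching law is fixed, stationary, ergodic and independent of the inputs. If the system remembers past switches, we also assume a polynomial rate in the ergodic theorem.

Call a function of the recent switching history *white* if all its product moments at well-separated times vanish. If every white function is zero on constant histories, then every trainer can be simulated on unlabeled data at polynomial cost, giving a list that contains a valid output. Otherwise some systems require exponentially long lists. For systems that do not remember past switches, the same condition decides whether black-box schemes can allocate the data efficiently whenever the labels are learnable. When it holds, the number of sources is discovered and the models specialize almost surely.

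For two static sources, i.i.d. switching is the only law that fails. Without memory of past switches, a Markov law succeeds exactly when its transition matrix is nonsingular. With such memory, every Markov law fails, but a minimum dwell time succeeds. We find the sharp dwell time and extend the positive results to feedback systems with exponential forgetting. The degrees of all polynomials depend on the switching law and on the number of sources.

## 1 Introduction

Let an output be generated by

$$y(t)=f_{z(t)}\big(y(t-1),\dots,y(t-p),u(t),\dots,u(t-g),e(t)\big),\tag{1}$$

where $u$ is the input, $e$ is noise, and the hidden switching variable $z(t)\in\{1,\dots,K\}$ selects the active sub-system, or *source*. The *datum* $w(t)$ consists of $y(t)$ and its regressors.

Petridis and Kehagias [1] singled out *data allocation*, the assignment of data to sources, as the hard part of identifying such a system. For i.i.d. switching they proved that models specialize, provided their acceptance probabilities reinforce an existing surplus of data from one source. They related this hypothesis to PAC learnability. Behind their analysis lies a general question: **when does the ability to learn from labeled data imply the ability to learn without labels?**

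An example shows that the switching law matters. Let $u(t)$ be uniform on $\{1,\dots,m\}$, let $\theta\in\{\pm1\}^m$, and put $f_1(u)=\theta_u$, $f_2(u)=-\theta_u$. These sources are noise free, disagree everywhere, and are easily learned from labeled data. Under fair i.i.d. switching the unlabeled data are independent of $\theta$. Under persistent switching, products of consecutive outputs reveal $\theta$ up to sign.

In this paper we determine exactly which switching laws can replace the labels, for finite-memory systems and statistical query trainers [2]. No assumption is made about the form of the sources or of the models.

Dependence of the hidden sequence is known to help. Nonparametric hidden Markov models are identifiable under rank conditions [3], as are translation models with dependent labels [4]. Learning becomes harder near the i.i.d. case [5]. Spectral methods are efficient when features that separate the sources are given [6]. In our problem such features are not given, and finding them may require the whole supervised computation.

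Efficient algorithms are known for particular classes, including switching disjunctions [7], regression from batches [8, 9], and mixed regression with Gaussian inputs [10]. The closest general reduction is co-training [11], which uses two classes, two conditionally independent views and an initial weak predictor. For linear separators, [12] replaces that predictor by a list of candidates. Our condition is necessary as well as sufficient. It requires neither an initial predictor nor groups of data with a common source.

Several ingredients have precedents. Estimating a subspace from moments and then covering it is a standard device; see [11–13] for related list constructions and especially [13] for covers. Re-estimating a subspace at every step of gradient descent appears in [9]. Ranking classifiers by a determinant appears in [14]. White functions are a variant of the multiplicative systems of [15].

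## 2 A Scheme for Training Without Labels

**2.1. Systems.** Let $\omega(t)$ be an i.i.d. sequence, independent of $z$, which collects inputs and noise. Fix integers $0\le h\le g$ and write $Z(t)=(z(t-h),\dots,z(t))$. A system has *type* $(g,h)$ if

$$w(t)=F\big(Z(t);\omega(t-g),\dots,\omega(t)\big)$$

for some measurable $F$. System (1) without feedback has type $(g,0)$. Types with $h>0$ include state space systems with finite memory. General feedback is treated in Section 3.3.

Let $P_b$ be the law of $w(t)$ when $Z(t)=b$. Then $P_k=P_{(k,\dots,k)}$ is the law of source $k$ running alone. We write $P(\phi)=\int\phi\,dP$. A finite nonempty set of times is *separated* if any two of its elements differ by more than $g$.

**2.2. Trainers.** A *trainer of size $n$* is a deterministic algorithm that asks $n$ adaptive queries $(\phi,k)$, with $|\phi|\le1$, and then produces an output. It is defined for all answers in $[-1,1]$. A sequence of answers is a *transcript*. An output is *valid* if it results from a transcript in which every query $(\phi,k)$ is answered within $1/n$ of $P_k(\phi)$.

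A *classifier* $\chi$ maps data to $\{1,\dots,K\}$. Its *error* is $\max_kP_k(\chi\ne k)$, minimized over renumberings of its values. A trainer *has error $\varepsilon$* if all its valid outputs are classifiers with error at most $\varepsilon$.

We count arithmetic operations, calls to the trainer, and evaluations of the functions it produces. Singular value decompositions are treated as exact; inverse-polynomial accuracy would suffice.

**2.3. The scheme.** The scheme knows $g$ and has one integer parameter $D\ge K$. Assume $n\ge\max(D,g+2)$ and put

$$\delta=\frac1{2n^2},\qquad M=(9/\delta)^{D^2},\qquad J=n^2M,\qquad \lambda=(nJ)^{-2D},\qquad \eta=(nJ)^{-5D}.$$

It records $T+n$ data, where $T=\eta^{-D-9}$; any larger $T$ also works. Let $\mathcal S$ be the family of separated subsets of $\{1,\dots,D\}$.

Given a vector $\Phi$ of $J$ functions bounded by 1, form a matrix $\hat C$ as follows. For each $S\in\mathcal S$, average the tensor $\bigotimes_{s\in S}\Phi(w(t+s))$ over $\eta^{-3}$ times $t$, drawn afresh and uniformly from $\{1,\dots,T\}$. Write each average as a matrix whose $J$ rows correspond to the first factor. Place these matrices side by side.

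**Candidate Scheme**

1. Start with a list containing the empty transcript.
2. For $r=1,\dots,n$ do the following.
   - (a) Let $\Phi$ contain all functions queried along the listed transcripts, including their next queries. Pad it with zeros to length $J$.
   - (b) Compute $\hat C$ and the span $U$ of its $D$ leading left singular vectors.
   - (c) Take a grid in $U$ which covers the Euclidean ball of radius $2\sqrt J$ in $U$ to within $\delta/4$. Discard points of sup norm above 2. Keep a maximal subset $\mathcal N$ whose pairwise sup distances exceed $\delta/2$.
   - (d) For each $(b_1,\dots,b_K)\in\mathcal N^K$, regard the coordinate $b_k(\phi)$ as a proposed answer to $(\phi,k)$. Choose the listed transcript whose largest deviation from these proposals is smallest. Extend it by the proposed answer to its next query, clipped to $[-1,1]$.
   - (e) Replace the list by these extensions.
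3. Return the trainer's outputs on the listed transcripts.

For a trainer that produces classifiers, $K$ need not be known. We supply the trainer with each possible value in turn.

**Selection Rule**

1. Run the Candidate Scheme for each assumed number of sources $1,\dots,D$.
2. Let $\Phi$ contain the indicators $1\{\chi=j\}$ of all resulting classifiers, padded with zeros. Compute $\hat C$.
3. Let $\hat K$ be the number of singular values above $\lambda/2$, and $\hat B$ the matrix of the corresponding left singular vectors.
4. Return the $\hat K$-valued classifier that maximizes $|\det\hat B_\chi|$. The subscript selects the rows belonging to $\chi$.

Both procedures use $n^{O(D^4)}$ data and operations.

## 3 Convergence Analysis

We state and discuss the results here. The proofs are in the Appendix.

**3.1. General Switching Laws.** Throughout, $K\ge2$. We make the following assumptions.

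**B1** The process $z$ is stationary and ergodic, and $\pi_k=\Pr(z(t)=k)>0$ for every $k$.

**B2** If $h>0$, the frequency of each finite word over $T$ steps differs from its probability by $O(T^{-c})$ in expectation, for some $c>0$ which may depend on the word.

Both hold for stationary irreducible finite Markov chains and for functions of them. Call $v:\{1,\dots,K\}^{h+1}\to\mathbb R$ *white* if

$$\rho_S(v):=E\prod_{s\in S}v(Z(s))=0\quad\text{for every separated set }S.$$

The decisive condition is the following.

**C1** Every white function satisfies $v(k,\dots,k)=0$ for all $k$.

It involves only $g$, $h$ and the law of $z$.

**Theorem 1** *If B1, B2 and C1 hold, there is $D_0$, depending only on $g$, $h$ and the switching law, with the following property. For each fixed $D\ge D_0$, the list returned by the Candidate Scheme contains a valid output with probability tending to one as $n\to\infty$. This holds uniformly over systems of type $(g,h)$ and trainers of size $n$.*

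Thus the labels can be replaced by a polynomial number of guesses, although the number of transcripts is exponential. The sources need not be distinguishable from one another. If they are distinguishable, the next theorem removes the list. As in [1], let $N_{ij}(t)$ count the data from source $i$ allocated to model $j$ up to time $t$.

**Theorem 2** *Let $h=0$, and let B1 and C1 hold.*

*(i) Fix $D\ge D_0$. If the trainer has error $\varepsilon$, where $1/n\le\varepsilon\le1/(20K)$, then with probability tending to one the Selection Rule returns $\hat K=K$ and a classifier with error at most $6K\varepsilon$.*

*(ii) Suppose trainers with arbitrarily small error are available. There is an online allocation scheme, which knows $g$ but neither $K$ nor the switching law, such that almost surely it eventually uses exactly $K$ models and, after one fixed renumbering,*

$$\lim_{t\to\infty}\frac{N_{ij}(t)}{N_{jj}(t)}=0\qquad(i\ne j).$$

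Part (ii) is specialization in the strong sense of [1], derived from supervised learnability. The next theorem shows that C1 cannot be weakened in Theorem 1 or in Theorem 2(i).

**Theorem 3** *Let B1 hold and C1 fail. There is $c>0$ such that the following hold for large $n$.*

*(i) There are a trainer of size $n$ and a random system of type $(g,h)$ for which any list of $Q$ outputs, computed from any amount of unlabeled data, contains a valid output with probability at most $Q2^{-cn}$.*

*(ii) Let $h=0$. There is a random system, defined through a random table accessible by look-ups, which has a trainer of size $n$ and error zero. Its classifiers use one look-up per datum. Consider any scheme that observes $Q$ data, $n\le Q\le2^{cn}$, and allocates them among $K$ models using at most $2^{cn}$ look-ups. With probability tending to one, it misallocates a fraction at least $c$ under every numbering of the models.*

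Part (i) is unconditional. Part (ii) concerns schemes which, like ours, use the models as black boxes. Together with Theorems 1 and 2 they show that the worst-case cost is either polynomial or exponential.

**3.2. Two Sources, Markov Switching and Dwell Times.** In the cases of most interest C1 can be made explicit. A *run* is a maximal interval on which $z$ is constant.

**Proposition 1** *Let B1 hold.*

*(a) For $K=2$ and $h=0$, C1 fails exactly when the variables $z(s)$, $s\in S$, are independent for every separated $S$. For $g=0$, it therefore fails only for i.i.d. switching.*

*(b) For $h=0$ and Markov switching, C1 holds exactly when the transition matrix is nonsingular.*

*(c) For $h\ge1$, C1 fails for every Markov chain.*

*(d) C1 holds if all runs have length at least $g+h+2$. It fails for a law with $K=4$ whose runs all have length $g+h+1$.*

Part (a) covers laws that no second-order method can exploit. For example, take independent pairs of fair signs, follow each pair by its product, and randomize the phase. The resulting sequence is pairwise independent but satisfies C1 for $g=0$.

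Part (b) covers chains that switch at every step. Parts (c) and (d) show that memory changes the picture: no average dwell time is sufficient, while a short minimum dwell time is.

**3.3. Feedback Systems.** Under a minimum dwell time, stationarity and finite memory can both be dropped. Let $z$ be a fixed sequence. Assume there are laws $\mu_t$ and $P_k$ with these properties.

**F1** For every separated $S$, the law of $(w(s))_{s\in S}$ is within $|S|\beta$ of $\bigotimes_{s\in S}\mu_s$ in total variation.

**F2** If $z=k$ throughout $[t-h,t]$, then $\mu_t=P_k$.

Use $\mathcal S=\{\{0\},\{0,g+1\},\{0,g+2\}\}$, so that $\hat C$ has three blocks $\hat m,\hat C_{g+1},\hat C_{g+2}$. In step 2 of the Selection Rule, replace $\hat C$ by $[\hat m,\,-\hat X-\hat X^\top]$, where $\hat X=\hat C_{g+2}-\hat C_{g+1}$.

**Theorem 4** *Let all runs have length at least $g+h+2$, and let every source occur in every $n$ consecutive steps. Let $D\ge3K+1$, and let F1 and F2 hold with $\beta\le\eta^5$. With probability at least $1-n^{-2}$ the list contains a valid output. If the trainer has error $\varepsilon\in[1/n,1/(20K)]$, then with the same probability the modified rule returns $K$ and a classifier with error at most $6K\varepsilon$.*

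For example, let $w(t)$ be Markov with kernel $Q_{z(t)}$, as it is in (1). Suppose that $r$ steps of $Q_k$ bring every initial state within $\beta$ of $P_k$. Take $g=h=2r$. Then $z$ is constant on one of the two halves of $(t-2r,t]$. Let $\mu_t$ be the steady law of the later such half, propagated to time $t$. Given the data up to $t-g$, the law of $w(t)$ is within $\beta$ of $\mu_t$, so F1 and F2 hold.

Hence, under uniform exponential forgetting and for fixed $K$, a dwell time of $O(\log n)$ suffices. The error bound refers to the steady laws $P_k$. It does not cover the $h$ data after each switch.

## 4 Relation to PAC Learnability

With labeled data, queries can be answered by sample means, so a statistical query trainer gives a PAC learner [2]. Many training methods can be put in this form, including first-order methods for convex losses [16]. Not all can: parities are the standard exception [2]. Our positive results do not cover such learners.

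In [1], a model accepts a datum when its prediction error is below a threshold. Suppose each trained model accepts its own source, and rejects each other source, with probability at least $1-\varepsilon$. Giving each datum to the first accepting model yields a classifier with error at most $K\varepsilon$. Theorem 2 therefore establishes the passage from learnability to specialization proposed in [1], for statistical query trainers with $h=0$, under C1.

The i.i.d. law assumed in [1] violates C1, and the example of Section 1 shows that the passage can then fail. This does not contradict the theorems of [1]. Their hypotheses concern models trained on mixed data, and do not follow from learnability with labels.

## 5 Conclusions and Future Research

For finite-memory systems and statistical query trainers, hidden switching can replace labels exactly when C1 holds. The only obstruction is that the signal needed by the trainer can be disguised as white noise.

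The schemes establish polynomial cost and are not intended for practical use. Three questions remain open here: the best exponent for a general switching law, a version of Theorem 3(ii) under a standard cryptographic assumption, and an exact condition for systems with infinite memory.

## Appendix: Proofs

Vector norms $|\cdot|$ are Euclidean and matrix norms are spectral. In A.1 and A.2 we condition on $z$ and put $\mu_t=P_{Z(t)}$. Then F1 holds with $\beta=0$.

Given $\Phi$, write $A(t)=\mu_t(\Phi)$ and $a_k=P_k(\Phi)$. Let $C$ be formed like $\hat C$ from the tensors $T^{-1}\sum_{t=1}^T\bigotimes_{s\in S}A(t+s)$. For a scalar function $\psi$ put

$$r_S(\psi)=\frac1T\sum_{t=1}^T\prod_{s\in S}\mu_{t+s}(\psi).$$

The analysis uses two properties.

**P1** For every $\Phi$, the rank of $C$ is at most $D$.

**P2** For every $|\psi|\le1$ and every $k$,
$$|P_k(\psi)|^D\le n^D\Big(\max_{S\in\mathcal S}|r_S(\psi)|+T^{-1/D}\Big).$$

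### A.1. Proof of Theorem 1

**Lemma 1** *Under F1 with $\beta\le\eta^5$, with probability at least $1-n^{-2}$ every matrix $\hat C$ computed by the two procedures satisfies $\|\hat C-C\|\le\eta$.*

*Proof.* At most $nD+1$ matrices are computed, so at most $\eta^{-4}$ times are drawn. Draw them in advance. Except with probability $5n\eta^{-8}/T$, any two differ by more than $2n$. All data used are then taken at separated times.

Compare this sample with an ideal one, in which the draws are independent and, given $t$, the data of a draw have law $\bigotimes_{s\in S}\mu_{t+s}$. Their total variation distance is at most

$$5n\eta^{-8}/T+D\eta^{-4}\beta\le n^{-2}/2.$$

In the ideal sample, each $\Phi$ depends only on earlier draws. Conditionally on those, each entry of $\hat C$ averages $\eta^{-3}$ independent variables in $[-1,1]$ with the correct mean. There are at most $(2J)^D$ entries. By Hoeffding's inequality, an entry errs by more than $\eta(2J)^{-D/2}$ with probability at most $2\exp\big(-1/(2\eta(2J)^D)\big)$. A union bound over entries and matrices finishes the proof. ∎

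**Lemma 2** *Under P1, P2 and the event of Lemma 1, the list contains a valid output.*

*Proof.* For a unit vector $x$, put $\psi=x\cdot\Phi/\sqrt J$. Then $|\psi|\le1$. Contracting the block of $x^\top C$ belonging to $S$ with the unit tensor $x^{\otimes(|S|-1)}$ gives $|r_S(\psi)|\le|x^\top C|$. Since $T^{-1/D}\le\eta$, P2 yields

$$|x\cdot a_k|\le n\sqrt J\,\big(|x^\top C|+\eta\big)^{1/D}.\tag{2}$$

By P1, singular value number $D+1$ of $\hat C$ is at most $\eta$. Hence $|x^\top C|\le2\eta$ for every unit $x\perp U$. By (2),

$$\operatorname{dist}(a_k,U)\le n\sqrt J(3\eta)^{1/D}\le\delta/4.$$

So each $a_k$ is within $\delta$ of $\mathcal N$ in sup norm.

The sup-norm balls of radius $\delta/4$ around the points of $\mathcal N$ are disjoint. Comparing volumes inside $U$ gives $|\mathcal N|\le(1+8/\delta)^D$. This bound does not depend on $J$. Thus the list never has more than $M$ transcripts, and $J$ coordinates always suffice in step (a).

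We claim that after round $r$ some listed transcript has all its answers within $2r\delta$ of the truth. This is trivial for $r=0$. In round $r$, take a tuple with every $b_k$ within $\delta$ of $a_k$. By induction, some old transcript deviates from its proposals by at most $(2r-1)\delta$. The chosen transcript does no worse, so its answers err by at most $2r\delta$. The new answer errs by at most $\delta$. This proves the claim, and $2n\delta=1/n$. ∎

**Lemma 3** *Under B1, B2 and C1 there is $D_0$ such that, for $n\ge D\ge D_0$, P1 and P2 hold with probability tending to one as $T\to\infty$. The event depends only on $z$. For $h=0$, almost surely they hold for all large $T$, simultaneously for all such $n$ and $D$.*

*Proof.* The vector $A(t)$ takes at most $K^{h+1}$ values. This gives P1 when $D\ge K^{h+1}$.

Each $\rho_S$ is a homogeneous polynomial in $v$. By Hilbert's basis theorem, finitely many of them have the same common zeros as the whole family. By stationarity, the corresponding sets may be placed in some $\{1,\dots,d\}$. Maxima below are over these sets.

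Let $\Delta_T$ be the $\ell_1$ distance between the empirical and true laws of the words $(z(t+1-h),\dots,z(t+d))$, $1\le t\le T$. For $v(b)=P_b(\psi)$ we have

$$|r_S(\psi)-\rho_S(v)|\le\Delta_T\|v\|_\infty^{|S|}.\tag{3}$$

Let $h=0$. By C1 and compactness, $\max_S|\rho_S(v)|\ge\kappa>0$ whenever $\|v\|_\infty=1$. Almost surely $\Delta_T\le\kappa/2$ for all large $T$. Homogeneity and (3) then give $\max_S|r_S(\psi)|\ge(\kappa/2)\|v\|_\infty^d$. This implies P2 for $D\ge\max(d,2/\kappa)$.

Let $h>0$. We use Łojasiewicz's inequality [17, Corollary 2.6.7]: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^q\le L|f_1|$ for some $q,L>0$. Apply it on the cube $\|v\|_\infty\le1$ to $f_1=\max_S|\rho_S(v)|$ and $f_2=\max_k|v(k,\dots,k)|$. With (3), it gives

$$|P_k(\psi)|^q\le L\big(\max_S|r_S(\psi)|+\Delta_T\big).$$

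By B2 and Markov's inequality, $\Pr(\Delta_T\le T^{-1/D})\to1$ for large $D$. Taking also $D\ge\max(d,q,L)$ gives P2. ∎

Lemmas 1–3 prove Theorem 1.

### A.2. Proof of Theorem 2

For a $K$-valued classifier $\chi$, let $G_\chi$ have entry $P_k(\chi=j)$ in row $j$ and column $k$.

**Lemma 4** *Suppose the list contains a classifier $\chi^*$ with error at most $\varepsilon\in[1/n,1/(20K)]$. Let $Y$ be a $J\times K$ matrix with entries in $[-1,1]$, such that $\det Y_\chi=\det G_\chi$ for every listed $K$-valued $\chi$. Let $C'$ have its columns in the column space $V$ of $Y$. Suppose that $|x^\top C'|\ge\lambda$ for every unit $x$ with $\|x^\top Y\|_\infty\ge1/J$.*

*Then steps 3–4 of the Selection Rule, applied to any matrix within $6\eta$ of $C'$, return $K$ and a classifier with error at most $6K\varepsilon$.*

*Proof.* After renumbering, Gershgorin's theorem applied to columns gives

$$|\det G_{\chi^*}|\ge(1-2\varepsilon)^K\ge1-2K\varepsilon\ge1/2.$$

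Since $\|Y_{\chi^*}\|\le K$, the least singular value of $Y_{\chi^*}$, and hence of $Y$, is at least $K^{1-K}/2$. So $\dim V=K$, and every unit $x\in V$ has $\|x^\top Y\|_\infty\ge K^{-K}/2\ge1/J$.

Consequently $C'$ has exactly $K$ nonzero singular values, each at least $\lambda$. Since $6\eta<\lambda/2$, we get $\hat K=K$.

A unit vector orthogonal to the columns of $\hat B$ satisfies $|x^\top C'|\le12\eta$. Its projection on $V$ therefore has length at most $12\eta/\lambda$. This bounds the sines of the principal angles between the two spaces. Hence $V$ has an orthonormal basis $B$ with $\|B-\hat B\|\le\zeta:=24\eta/\lambda$.

Replacing columns one at a time gives $|\det B_\chi-\det\hat B_\chi|\le K\zeta$. Write $Y=BR$. Then $|\det R|\le J^{K/2}$ by Hadamard's inequality, and $\det G_\chi=\det B_\chi\det R$. The selected classifier thus satisfies

$$|\det G_\chi|\ge1-2K\varepsilon-2K\zeta J^{K/2}\ge1-\gamma,\qquad\gamma:=3K\varepsilon.$$

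The columns of $G_\chi$ are probability vectors. By Hadamard's inequality each has Euclidean norm at least $1-\gamma$. Each therefore has an entry at least $(1-\gamma)^2\ge1-2\gamma$.

If two such entries shared a row, the difference of their columns would have norm at most $4\gamma$. This would give $|\det G_\chi|\le4\gamma<1-\gamma$. So these entries define a permutation, and the error is at most $2\gamma$. ∎

*Part (i).* Lemma 2 supplies $\chi^*$. Take $Y=[a_1,\dots,a_K]$ and $C'=C$. Since $h=0$, the columns of $C$ lie in $V$. If $|x\cdot a_k|\ge1/J$, then (2) gives $|x^\top C|\ge(nJ^{3/2})^{-D}-\eta\ge\lambda$. Lemma 4 applies.

*Part (ii).* Take trainers with errors $\varepsilon_r\to0$, padded to sizes $n_r\ge\max(r,g+2,1/\varepsilon_r)$. At stage $r$, run the Selection Rule with $D=r$ on the data up to a sufficiently large deterministic time $t_r\ge3t_{r-1}$. Call the result $\chi_r$.

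If $\chi_r$ has as many classes as $\chi_{r-1}$, renumber it to maximize their agreement on the times $(t_r+g,2t_r]$. Use $\chi_r$ to allocate data from time $2t_r+g+1$ until it is replaced.

By Lemmas 1–4 and the Borel–Cantelli lemma, almost surely $\chi_r$ has $K$ classes and error at most $6K\varepsilon_r$ for all large $r$.

Given $z$ and the two classifiers, the data on the comparison interval are $g$-dependent. By Chebyshev's inequality, each classifier's error frequency there differs from its mean by more than $t_r^{-1/4}$ with probability $O(t_r^{-1/2})$. These probabilities are summable, so both error frequencies tend to zero. The source frequencies on these intervals tend to $\pi_k>0$. Hence the renumbering eventually keeps one fixed correspondence between sources and models.

Let $I(t)$ indicate a misallocation under the best numbering of the classifier in use. Condition on $z$, the scheme's random choices, and $\omega$ up to time $t-g-1$. The conditional mean of $I(t)$ tends to zero almost surely. The deviations from these means split into $g+1$ bounded martingale difference sequences, whose averages tend to zero. Thus $N_{ij}(t)/t\to0$ for $i\ne j$, and $N_{jj}(t)/t\to\pi_j$. ∎

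### A.3. Proof of Theorem 3

Choose a white $v$ with $\|v\|_\infty\le1$ and $v_*:=v(k_*,\dots,k_*)>0$. Put $m=\lfloor2^{-g-2}v_*n\rfloor$. Choose a key $\theta$ uniformly from $\{\pm1\}^m$.

*Part (i).* The input consists of a fair bit $b(t)$ and an independent uniform index $i(t)\in\{1,\dots,m\}$. Call $t$ *marked* if $b(t)=1$ and $b(t-1)=\dots=b(t-g)=0$. Any two marked times differ by more than $g$.

Using fresh noise, generate a sign $\xi(t)$ whose conditional mean is $v(Z(t))$ at marked times and zero elsewhere. Let

$$y(t)=\theta_{i(t)}\xi(t).$$

This system has type $(g,h)$. Given the inputs and the key, for every finite nonempty $S$,

$$E\prod_{s\in S}\xi(s)=1\{\text{all times in }S\text{ are marked}\}\,\rho_S(v)=0.$$

Hence the $\xi(t)$ are independent fair signs, independent of the inputs and the key. The same is true of the $y(t)$. The entire unlabeled record is therefore independent of $\theta$.

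On the other hand,

$$P_{k_*}\big(y\,1\{i=j\}\big)=2^{-g-1}v_*\theta_j/m,$$

which has modulus at least $2/n$. The trainer asks these $m$ queries and returns the signs of the answers. Its only valid output is $\theta$. A list of $Q$ outputs contains $\theta$ with probability at most $Q2^{-m}$.

*Part (ii).* Add to the input a uniform string $\nu(t)\in\{0,1\}^m$. Add to the output the tag

$$z(t)+H(\theta,\nu(t))\pmod K,$$

where $H$ is a table of independent uniform residues. The same trainer finds $\theta$. It returns the classifier that subtracts $H(\theta,\nu)$ from the tag, which has error zero.

Suppose the numbers of data and look-ups are at most $2^{m/3}$. Consider an ideal run, in which the tags and the table are uniform and independent of everything else. The scheme's view in this run is independent of $\theta$. So it looks up an entry with key $\theta$ with probability at most $2^{-2m/3}$.

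The strings $\nu(1),\dots,\nu(Q)$ are distinct except with probability $2^{-m/3}$. When they are distinct, we recover the real experiment by redefining each $H(\theta,\nu(t))$ as the tag minus $z(t)$. Thus the real and ideal runs can be coupled to agree with probability tending to one.

In the ideal run, fix a numbering of the models and let $\hat z(t)$ be the allocation. Then

$$\sum_{t\le Q}\xi(t)v(\hat z(t))=\sum_{j=1}^m\theta_j\sum_{t\le Q:\,i(t)=j}y(t)v(\hat z(t)).$$

The inner sums are determined by the view, and the $\theta_j$ are independent fair signs given the view. The second moment is therefore at most

$$E\sum_j\#\{t\le Q:i(t)=j\}^2\le Q+Q^2/m.$$

So the sum is $o(Q)$ in probability, for each of the $K!$ numberings. By the ergodic theorem, however,

$$\frac1Q\sum_{t\le Q}\xi(t)v(z(t))\to\alpha:=2^{-g-1}\sum_k\pi_kv(k)^2>0.$$

The law of this last average does not depend on $m$. Each misallocation changes the sum by at most 2. The misallocated fraction therefore exceeds $\alpha/3$ with probability tending to one. Taking $c$ small enough proves both parts. ∎

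### A.4. Proof of Theorem 4

Call $t$ *steady* if $z$ is constant on $[t-h,t]$. A switch $i\to j$ occurs at time $\sigma$ if $z(\sigma-1)=i\ne j=z(\sigma)$. The following lemma shows that subtracting two neighboring lags removes the transients.

**Lemma 5** *Let all runs have length at least $g+h+2$. Let $A(t)\in[-1,1]^J$ equal $a_{z(t)}$ at steady times. Put*

$$C_s=\frac1T\sum_{t=1}^TA(t)A(t+s)^\top,\qquad X=C_{g+2}-C_{g+1},\qquad\Gamma=\frac1T\sum_{i\to j}(a_j-a_i)(a_j-a_i)^\top,$$

*where the last sum is over switches at times in $[g+3,\,T+g+2-h]$. Then all entries of $\Gamma+X+X^\top$ have modulus at most $10/T$. Moreover, for $s\in\{g+1,g+2\}$, at least one of $t$ and $t+s$ is steady.*

*Proof.* The increment $A(t+g+2)-A(t+g+1)$ vanishes unless $t\in I_\sigma:=[\sigma-g-2,\,\sigma-g-2+h]$ for some switch time $\sigma$. These intervals are disjoint.

For a switch $i\to j$ and $t\in I_\sigma$, the interval $[t-h,t]$ lies in the preceding run. So $A(t)=a_i$ there, and the contribution of $I_\sigma$ to $TX$ telescopes to

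$$a_i\big(A(\sigma+h)-A(\sigma-1)\big)^\top=a_i(a_j-a_i)^\top.$$

At most two intervals are cut by the ends of $[1,T]$. Each contributes at most 2 to any entry. Also

$$a_i(a_j-a_i)^\top+(a_j-a_i)a_i^\top=a_ja_j^\top-a_ia_i^\top-(a_j-a_i)(a_j-a_i)^\top.$$

The first two terms on the right telescope over consecutive switches, leaving entries of modulus at most 2. This proves the first claim.

If both $t$ and $t+s$ were unsteady, there would be two distinct switches at distance at most $s+h-1<g+h+2$, which is impossible. ∎

Let $\bar m=T^{-1}\sum_{t\le T}A(t)$. We verify the hypotheses of Lemmas 2 and 4.

*P1.* Split $C_s$ according to whether $t$ is steady. The steady terms have columns in the span of the $a_k$. In the other terms $A(t+s)$ is one of the $a_k$, so together they have rank at most $K$. Counting both lags and $\bar m$ gives rank at most $3K+1$.

*P2.* Apply Lemma 5 to the scalars $A(t)=\mu_t(\psi)$. Let $d=\max_ka_k-\min_ka_k$ and $\gamma=\max_S|r_S(\psi)|+n/T$.

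The range of times defining $\Gamma$ contains at least $T/(2n)$ disjoint intervals of length $n$. Every source occurs in each of them. By Cauchy–Schwarz, the squared jumps in each sum to at least $d^2/n$. Hence

$$\Gamma\ge d^2/(2n^2).\tag{4}$$

Lemma 5 gives $\Gamma\le10\gamma$, so $d^2\le20n^2\gamma$.

One of $t$ and $t+g+1$ is steady. Therefore $|(A(t)-a_k)(A(t+g+1)-a_k)|\le2d$. Averaging over $t$ and expanding gives

$$a_k^2\le2d+|C_{g+1}|+2|\bar m|+2(g+1)/T.\tag{5}$$

For $\gamma\le1$ this is at most $12n\sqrt\gamma$. So $a_k^4\le144n^2\gamma$ in all cases. This implies P2, since $n\ge D\ge7$. Lemmas 1 and 2 now prove the first assertion.

*Selection.* Take $Y=[\bar m,\,a_2-a_1,\dots,a_K-a_1]$ and $C'=[\bar m,\Gamma]$. By Lemmas 1 and 5, the modified rule uses a matrix within $6\eta$ of $C'$. The columns of $C'$ lie in the column space of $Y$.

Restrict to the rows of a $K$-valued $\chi$. The $K$ vectors $\bar m-a_1,\ a_2-a_1,\dots,a_K-a_1$ then have coordinate sum zero, so they are linearly dependent. Hence $\det Y_\chi=\det G_\chi$.

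Finally, let $x$ be a unit vector with $\|x^\top Y\|_\infty\ge1/J$. Either $|x\cdot\bar m|\ge1/J$, or the numbers $x\cdot a_k$ have range at least $1/J$. In the second case, the argument for (4) gives $x^\top\Gamma x\ge1/(2n^2J^2)$. In both cases $|x^\top C'|\ge\lambda$, and Lemma 4 applies. ∎

### A.5. Proof of Proposition 1

(a) A white function has mean zero, so it is a multiple of $v=1\{z=1\}-\pi_1$. Every function of $z(s)$ is affine in $v(z(s))$. Hence the products of $v$ over all nonempty subsets of $S$ have mean zero exactly when the $z(s)$, $s\in S$, are independent.

(b) Let $\Pi$ be the transition matrix. If $\Pi v=0$ with $v\ne0$, then $v(z(t))$ has conditional mean zero given the past. Conditioning the last factor of each product shows that $v$ is white.

Now let $\Pi$ be nonsingular and $v$ white. Then $\sum_k\pi_kv(k)(\Pi^sv)(k)=0$ for all $s>g$. By the Cayley–Hamilton theorem, the identity is a linear combination of positive powers of $\Pi^{g+1}$. Thus $\sum_k\pi_kv(k)^2=0$, and $v=0$.

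(c) The function $v(Z(t))=1\{z(t)=k\}-\Pi(z(t-1),k)$ has conditional mean zero given the past, so it is white. Its value on the constant word $k$ is $1-\Pi(k,k)$, which is positive by B1.

(d) Let $v$ be white and scaled into $[-1,1]$. Apply Lemma 5 to $A(t)=v(Z(t))$ along a typical path, and let $T\to\infty$. Then $\bar m$, $C_{g+1}$ and $C_{g+2}$ tend to zero, and hence so does $\Gamma$. So $a_i=a_j$ whenever the switch $i\to j$ has positive probability. By ergodicity these switches connect all sources. Thus $d=0$, and (5) gives $a_k=0$ for every $k$.

For the last claim, use runs of length $g+h+1$ with a uniformly random phase. Draw their sources uniformly and independently from $\{1,2\}$ and from $\{3,4\}$ in alternation, with a random initial side. This law satisfies B1 and B2.

Put $v(k,\dots,k)=(-1)^k$, and $v=0$ on all other words. Each run has exactly $g+1$ consecutive steady times, so a separated set contains at most one of them. Given the phase and side, the signs of different runs are independent and fair. Hence $v$ is white and C1 fails. ∎
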